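\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\vn}{\circledast}
\newcommand{\cn}{\boxtimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Spatially Coupled MacKay--Neal/Hsu--Anastasopoulos Circuits of Fixed Depth Distill Entanglement at Every Rate below the Coherent Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-way entanglement distillation from $n$ independent copies of an arbitrary finite-dimensional bipartite state, using a spatially coupled MacKay--Neal/Hsu--Anastasopoulos (MN/HA) graph of fixed degrees. We prove that every rate below the coherent information is achieved with vanishing error when the sender applies a random Clifford circuit of depth at most $5200$, with at most $9000$ two-qubit gates per input qubit, and then measures single qubits. These two constants do not depend on the state or on the gap to the coherent information. The same circuit ensemble serves all states with a given sender dimension and a given lower bound on the coherent information. The receiver uses $O(n\log^{14}n)$ gates, with a constant that does depend on the state and the gap. No entanglement is supplied in advance. It follows that $10^4$ two-qubit gates per channel use at the sender, together with forward classical communication, attain the quantum capacity of every degradable qubit-input channel, including amplitude damping. For the maximally mixed input of any channel on qubits, the classical communication can be removed, giving stabilizer codes with measurement-based encoders. The proof establishes threshold saturation at fixed degrees for messages that are arbitrary symmetric classical--quantum channels. Gates are assumed noiseless, with unrestricted connectivity.
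\end{abstract}

\section{Introduction}

Calderbank--Shor--Steane (CSS) codes protect quantum information by solving two binary decoding problems \cite{CS,Steane}. The same division underlies the basic achievability results of quantum Shannon theory: entanglement can be distilled from any state, and quantum information can be sent over any channel, at the rate given by the coherent information \cite{DW,Devetak,RB}. Those results use dense random codes. This paper asks how much circuitry the rate really requires, and in particular whether the cost per qubit must grow as the rate approaches the limit.

For classical channels, the punctured sparse representations of MacKay--Neal (MN) and Hsu--Anastasopoulos (HA) codes \cite{MN,HA} were developed to keep the graph degrees bounded. Spatial coupling \cite{KRU} was applied to them in \cite{KS}. Potential functions \cite{Yedla,KYMP} have since led to a proof that coupled MN codes of fixed degrees achieve capacity on binary memoryless symmetric channels under belief propagation \cite{KasaiBMS}. Kasai nested the two families into CSS codes \cite{KasaiGV}. He then proved that their coupled density evolution (DE) reaches the hashing bound of the quantum erasure channel for equal-rate degree triples with check degree at most $60$ \cite{KasaiErasure}. That paper is our starting point. It assumes an ideal message seed, and it leaves open both the realization of the seed and the block error. For Pauli noise, CSS codes of bounded graphical complexity have also been analyzed under separate maximum-likelihood decoding \cite{MAP}.

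Outside Pauli and erasure noise, the receiver's information about each binary variable is itself quantum. Random circuits with $O(n\log^2n)$ gates then suffice for the sender, but this result provides no efficient receiver \cite{BF}. Polar codes have encoders of size $O(n\log n)$ \cite{WR}. They are decoded efficiently on Pauli channels \cite{RDR}, and on a class of channels whose two binary problems can be handled by classical polar decoding and by belief propagation with quantum messages \cite{MPPR}. Good quantum codes with linear-size encoders and decoders are known \cite{WLZH}. Concatenating such a code with a fixed inner block gives linear size, but the constant grows with the inner block as the gap shrinks. We know of no earlier scheme that attains the coherent information of general states with a gate count per qubit independent of the gap.

We prove that one pair of MN/HA degrees does so for every finite-dimensional state (Theorem~\ref{thm:main}), with a receiver of quasi-linear size. Channel coding follows in Corollary~\ref{cor:channel}. The argument has three main parts.
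\begin{enumerate}
\item We run the sparse representation of \cite{KasaiGV,KasaiErasure} as a circuit. Its punctured variables become measured ancillas, and the ideal seed becomes a small supply of maximally entangled pairs. The protocol generates this supply itself.
\item We prove threshold saturation at fixed degrees for classical--quantum messages. The moment expansions used in \cite{KYMP,KasaiBMS} are not available for such messages, and strong subadditivity takes their place. The HA--MN duality of \cite{KS,KasaiErasure} becomes the channel duality of Renes \cite{Renes}, so that one potential controls both constituents. For pure-state channels, the related duality between decoding and tree reconstruction is studied in \cite{JNZ}.
\item We stagger the two constituents so that each sees the same mixture of amplitude and phase information. Only the total conditional entropy then matters.
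\end{enumerate}
Coherent amplitude and phase decoding is taken from \cite{DW,RB,BR}, and the reduction of distillation to state merging from \cite{HOW}. Staggering adapts the diagonal layering of \cite{Foschini,HU}. The catalytic use of entanglement follows \cite{BDH}.

\section{Sparse CSS Merging Models}\label{sec:model}

All systems are finite dimensional, and $\log$ has base two. Alice holds a system $Q$, Bob holds $F$, and $E$ purifies their state $\rho_{QF}$. The coherent information is $I_c(\rho)=-H(Q|F)$. An \emph{ebit} is a shared pair in the state $(\ket{00}+\ket{11})/\sqrt2$. In a one-way protocol, the only communication is classical and goes from Alice to Bob.

A protocol \emph{merges} $\rho^{\otimes n}$ if it reproduces the pure state on $Q^nF^nE^n$ with $Q^n$ in Bob's hands. It \emph{distills} $K$ ebits if its output approximates $K$ ebits. Errors are trace distances $\frac12\|\cdot\|_1$, averaged over measurement outcomes and over the random choice of circuit, which both parties know. Circuits consist of arbitrary one- and two-qubit gates.

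Throughout the paper the degrees are
\[
 j=1024,\qquad k=2048.
\]
We first build a merging circuit for a state $\sigma_{QF}$ in which $Q=Q_1\cdots Q_m$ consists of $m$ qubits and $H(Q|F)<0$. Its graph is the tail-biting ensemble of \cite{KasaiErasure}, without the conditioning on simplicity.

\begin{definition}[Labelled coupled graph]\label{def:graph}
Fix integers $1\le w<L$ and a multiple $M$ of $2mw$. Each section $p\in\mathbb Z/L\mathbb Z$ contains $M$ hidden vertices, $M/2$ A-checks and $M$ B-checks. A check has $k$ sockets. A hidden vertex has $j$ A-sockets and $k$ B-sockets.

For each of the two edge kinds, divide the sockets on either side of every section uniformly at random into $w$ equal groups, indexed by $s=0,\ldots,w-1$. Match hidden group $s$ of section $p$ uniformly with check group $s$ of section $p+s$. Let $A,B$ be the resulting check-by-hidden adjacency matrices modulo two.

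Independently, divide the B-checks of each section uniformly into $2m$ equal classes. These are labelled by a \emph{level} $\ell\in\{1,\ldots,m\}$ and a \emph{type} $\kappa\in\{0,1\}$. Within each section, group the B-checks into \emph{threads} $(b_1,\ldots,b_m)$ of a common type, with $b_\ell$ of level $\ell$.

The sections $-w+1,\ldots,0$ are the \emph{seed sections}. A vertex is \emph{exceptional} if its ball of radius $\lceil\sqrt{\log M}\rceil$ contains a cycle, where parallel edges count as a cycle. A thread is \emph{usable} if it lies outside the seed sections and contains no exceptional vertex.
\end{definition}

The circuit uses $T$ blocks built on this one graph. A qubit on a B-check of type $1$ belongs to two consecutive blocks.

\begin{definition}[Staggered circuit]\label{def:circuit}
Fix $T>m$. For $1\le t\le T$, Alice has a qubit $u(t,i)$ in state $\ket+$ for each hidden vertex $i$, a qubit $q(t,a)$ in state $\ket0$ for each A-check $a$, and a \emph{slot} $q(t,b)$ for each B-check $b$. A B-check of type $1$ also has a slot $q(0,b)$.

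A usable thread accommodates up to $T-m$ copies of $\sigma$. Copy $\tau\in\{0,\ldots,T-m-1\}$ places its qubit $Q_\ell$ in the slot $q(\tau+\ell,b_\ell)$. The following positions are instead filled by Alice's halves of ebits, called \emph{seeds}: all unoccupied slots, all positions in the seed sections, and all hidden positions at exceptional vertices.

Alice applies a Hadamard gate to every occupied slot of type $1$. For each edge $(i,v)$ and each $t$, she applies a CNOT from $u(t,i)$ to $q(t,v)$. If $v$ is a B-check of type $1$, she also applies one from $u(t,i)$ to $q(t-1,v)$. She measures the qubits $u$ in the $X$ basis and the qubits $q$ in the $Z$ basis, and sends all outcomes to Bob.
\end{definition}

There are $(j+3k/2)TLM=4096\,TLM$ CNOT gates. They commute, and they form a bipartite multigraph of maximum degree at most $j+2k$. By K\H onig's edge-colouring theorem they fit into $5120$ layers.

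Pull the measured observables back to the moment before the CNOT gates. Write $\mathsf z$ and $\mathsf x$ for the binary values of $Z$ and $X$ at that moment. Let $\mathsf u_t$ be the vector of $Z$-values of the hidden qubits in block $t$, with $\mathsf u_0=0$. The $Z$-outcomes assigned to block $t$ are
\begin{equation}\label{eq:Z}
\begin{aligned}
 &\mathsf z_{q(t,a)}+(A\mathsf u_t)_a&&\text{for A-checks }a,\\
 &\mathsf z_{q(t,b)}+(B\mathsf u_t)_b&&\text{for B-checks $b$ of type }0,\\
 &\mathsf z_{q(t-1,b)}+(B\mathsf u_t)_b+(B\mathsf u_{t-1})_b&&\text{for B-checks $b$ of type }1.
\end{aligned}
\end{equation}
The $X$-outcomes of block $t$ are
\begin{equation}\label{eq:X}
 \mathsf x_{u(t,i)}+\sum_aA_{ai}\mathsf x_{q(t,a)}+\sum_bB_{bi}\mathsf x_{q(t,b)}
 +\sum_{b\text{ of type }1}B_{bi}\mathsf x_{q(t-1,b)}.
\end{equation}
These are an HA system and an MN system. Let $J$ be the isometry that measures all of Alice's pulled-back observables and records the outcomes both for Bob and in the environment. Up to a unitary on Alice's discarded qubits, $J$ describes her CNOT gates and measurements.

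\subsection{Coherent copies}

Let $P$ be $X$ or $Z$ on one of Alice's qubits, with eigenprojectors $P_0,P_1$. To \emph{copy} $P$ is to apply the isometry $C_P=\sum_vP_v\otimes\ket v$, with the new qubit going to Bob. Bob cannot apply $C_P$, but he can imitate it when he can predict $P$.

\begin{lemma}[Imitating a copy]\label{lem:imitate}
Let $\psi$ be a pure state. Let $V$ be a unitary circuit on Bob's systems, fresh ancillas, and the records of some measured observables that commute with $P$. Suppose that, on $\psi$, a designated output qubit of $V$ disagrees with the value of $P$ with probability $\varepsilon$. Then applying $V$, a CNOT from that output to a fresh qubit, and $V^\dagger$ maps $J\psi$ to within norm distance $\sqrt{2\varepsilon}$ of $JC_P\psi$. The ancillas are understood to be in their initial state in the latter vector.
\end{lemma}
\begin{proof}
Write $J=J''J'$, where $J'$ measures the observables used by $V$. Let $O_0,O_1$ be the projectors of the prediction, pulled back through $V$. On $\phi=J'\psi$, Bob's operation gives $\sum_vO_v\phi\otimes\ket v$. Its squared distance from $C_P\phi$ is $\sum_v\|(O_v-P_v)\phi\|^2=2\varepsilon$. Now $C_P$ commutes with $J'$, and Bob's operation commutes with $J''$.
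\end{proof}

\begin{lemma}[Two copies merge a qubit]\label{lem:two}
Let $Q$ be a qubit with side information $F$. Copy $Z$ into $C$ and then $X$ into $C'$. After a controlled-$Z$ gate on $CC'$ and a Hadamard gate on $C'$, the pair $QC'$ is an ebit, and $C$ has taken the place of $Q$ in the original state. Moreover,
\begin{equation}\label{eq:chain}
 H(Z|F)+H(X|CF)=1+H(Q|F),
\end{equation}
where the second term is evaluated after the first copy.
\end{lemma}
\begin{proof}
Write the purified state as $\sum_z\ket z\ket{\phi_z}$, and let $\ket{\tilde x}$ denote the $X$ basis. The two copies produce
\[
 2^{-1/2}\sum_{x,z}(-1)^{xz}\ket{\tilde x}_Q\ket x_{C'}\ket z_C\ket{\phi_z},
\]
which proves the first claim. This expression also shows that $X$ is uniform, and that the conditional states of $CF$ are the original state of $QF$ conjugated by $Z^x$. Their average is its $Z$-dephasing. Hence $H(X|CF)=1+H(QF)-H(ZF)$.
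\end{proof}

\begin{definition}[Ideal schedule]\label{def:schedule}
Start from the state before the CNOT gates and perform steps $\mathcal Z_1,\mathcal X_1,\ldots,\mathcal Z_T,\mathcal X_T$. Step $\mathcal Z_t$ copies $Z$ on the hidden qubits of block $t$ that are not seeds, and then on the occupied slots appearing in \eqref{eq:Z}. Step $\mathcal X_t$ copies $X$ on the occupied slots $q(t,b)$. At the end of each step, Bob applies the gates of Lemma~\ref{lem:two} for every slot that has just been copied a second time.
\end{definition}

A slot $q(t,b)$ of type $0$ is copied in $\mathcal Z_t$ and then in $\mathcal X_t$. A slot of type $1$ is copied in $\mathcal X_t$ and then in $\mathcal Z_{t+1}$. Because of the initial Hadamard gate, both orders amount to $Z$ followed by $X$ on the original qubit. In each copy of $\sigma$, the qubit $Q_\ell$ is merged before $Q_{\ell+1}$ is touched. The ideal schedule therefore merges every copy, and applying $J$ afterwards does not affect the merged systems. It remains to construct the predictors required by Lemma~\ref{lem:imitate}.

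\section{Density Evolution with Quantum Side Information}\label{sec:de}

A \emph{channel} $x$ is a pair of states $(\rho_0,\rho_1)$ that are exchanged by conjugation with a unitary involution. We write $x\preceq x'$ if a quantum operation maps the two states of $x'$ to those of $x$, and we identify channels that dominate each other. The useless channel is $\zero$ and the perfect channel is $\one$. A mixture $(1-s)x+sx'$ selects one of the channels at random and reveals the selection.

The channel $x\vn y$ sends the input bit through both $x$ and $y$. The channel $x\cn y$ sends two uniform bits through $x$ and $y$, conditioned on their sum being the input. Both operations are commutative, associative, monotone, and bilinear in mixtures. Also $x\cn\one=x$ and $x\cn\zero=\zero$.

Let $I(x)$ be the Holevo information for a uniform input, and put
\[
 D(x)=\tfrac12\|\rho_0-\rho_1\|_1,\qquad \beta(x)=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1 .
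\]
The functionals $I$, $D$ and $-\beta$ are monotone, and they are linear in mixtures. The best measurement of the input errs with probability $(1-D)/2$.

\begin{lemma}[Message calculus]\label{lem:calculus}
All channels satisfy the following relations, where $h_2$ is the binary entropy.
\begin{enumerate}
\item[(a)] $I(x\vn y)+I(x\cn y)=I(x)+I(y)$.
\item[(b)] If $x\preceq x'$ and $y\preceq y'$, then
\[
 0\le I(x'\cn y')-I(x'\cn y)-I(x\cn y')+I(x\cn y)\le I(x')-I(x).
\]
\item[(c)] $D(x\cn y)=D(x)D(y)$, $\ \beta(x\vn y)=\beta(x)\beta(y)$, $\ 1-D\le\beta$, and $\beta^2\le1-D^2$.
\item[(d)] $D^2/(2\ln2)\le1-h_2((1-D)/2)\le I\le\log(1+D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply the chain rule to the sum of two independent inputs and then to one of them, using symmetry.

By (a), $I(x\cn y)$ equals the mutual information $I(F_x;F_y)$ between the two outputs for a common uniform input. Dilating the degrading maps, we may write the outputs of $x'$ and $y'$ as $F_xG$ and $F_yG'$. The middle expression in (b) is then $I(G;G'|F_xF_y)$, which is nonnegative by strong subadditivity. Add to it the corresponding nonnegative expressions for the pairs $\zero\preceq y$ and $y'\preceq\one$. The total is $I(x')-I(x)$, which gives the upper bound.

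The difference of the two states of $x\cn y$ is half the tensor product of the individual differences. Fidelity is multiplicative on tensor products. The inequalities in (c) are those of Fuchs and van de Graaf \cite{FvdG}.

The lower bounds in (d) are Pinsker's inequality and Fano's inequality for the best measurement. The upper bound holds because conditional entropy is at least conditional min-entropy, which is $-\log((1+D)/2)$.
\end{proof}

A bit $V$ with quantum side information $F$ has an \emph{associated channel} $v\mapsto(v+V,F)$. Its Holevo information is $1-H(V|F)$, whether or not $V$ is uniform. Given a channel $x$, purify $\rho_0$ by a system $E$ and measure the involution to obtain a bit $V$. The channel associated with $(V,E)$ is the \emph{dual} $x^\perp$.

\begin{lemma}[Channel duality, Renes \cite{Renes}]\label{lem:dual}
For symmetric binary-input classical--quantum channels,
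\[
 I(x)+I(x^\perp)=1,\qquad (x\vn y)^\perp=x^\perp\cn y^\perp,\qquad (x\cn y)^\perp=x^\perp\vn y^\perp .
\]
\end{lemma}

In particular, duality exchanges $\zero$ and $\one$. It also commutes with mixtures, since a mixture is purified by giving $E$ a copy of the selection.

The next proposition is the purpose of the staggering: the two constituents see the same channel.

\begin{proposition}[Constituent decoding problems]\label{prop:problems}
In the ideal state at the start of a step, Bob can produce the following data from his own systems and from the outcomes \eqref{eq:Z} or \eqref{eq:X}, respectively.
\begin{enumerate}
\item[$\mathcal Z_t$:] The hidden vertices carry the independent uniform bits $\mathsf u_t$. Bob sees $A\mathsf u_t$ and the bits in the seed sections exactly. He sees each $(B\mathsf u_t)_b$ through a channel determined by the label of $b$.
\item[$\mathcal X_t$:] The checks carry independent uniform bits $(\mathsf v^A,\mathsf v^B)$, which differ from the values $\mathsf x_{q(t,\cdot)}$ by a vector known to Bob. He sees $A^T\mathsf v^A+B^T\mathsf v^B$ and the bits in the seed sections exactly. He sees each $\mathsf v^B_b$ through a channel determined by the label of $b$.
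\end{enumerate}
The channel uses are independent. In both cases the uniform mixture over labels is the same channel $c$, and
\begin{equation}\label{eq:capacity}
 I(c)=\frac12-\frac{H(Q|F)_\sigma}{2m}.
\end{equation}
The joint law of the bits and of any prediction made from these data is unchanged by copying hidden qubits during $\mathcal Z_t$, or slots during $\mathcal X_t$.
\end{proposition}
\begin{proof}
Bob can read either Pauli value of any qubit that forms an ebit with him. This applies to seeds, to hidden qubits that have been copied, and to slots that have been copied twice. In $\mathcal Z_t$ he can therefore remove $\mathsf u_{t-1}$ from \eqref{eq:Z}. He also knows $\mathsf z_{q(t,a)}$, which is zero unless that qubit is a seed. In $\mathcal X_t$ he can remove the first and last terms of \eqref{eq:X}.

Put $F_\ell=FQ_1\cdots Q_{\ell-1}$. Let $c_\ell^{\rm amp}$ and $c_\ell^{\rm ph}$ be the channels associated with the two conditional entropies in \eqref{eq:chain}, for the qubit $Q_\ell$ with side information $F_\ell$. Bob holds $F_\ell$ when $Q_\ell$ is processed. The occupied slots treated in one step belong to distinct copies of $\sigma$, so they are independent.

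In $\mathcal Z_t$, the remaining outcome at $b$ and its side information form one use of an associated channel with input $(B\mathsf u_t)_b$. This channel is $c_\ell^{\rm amp}$ for type $0$ and $c_\ell^{\rm ph}$ for type $1$.

In $\mathcal X_t$, Bob draws a uniform vector $\mathsf y$ and sets $\mathsf v=\mathsf x_{q(t,\cdot)}+\mathsf y$. Then $\mathsf v$ is uniform and independent of the $X$-values, and Bob knows its syndrome. The bit $\mathsf y_b$ and the side information form one use of an associated channel with input $\mathsf v_b$. This channel is $c_\ell^{\rm ph}$ for type $0$ and $c_\ell^{\rm amp}$ for type $1$.

If a slot holds a seed, Bob knows the channel input exactly and simulates the prescribed channel. Thus both mixtures contain each of the $2m$ channels once. Equation \eqref{eq:chain} and the chain rule $\sum_\ell H(Q_\ell|F_\ell)=H(Q|F)$ give \eqref{eq:capacity}. Finally, the copies in the last assertion act only on Alice's qubits and fresh registers, and they commute with all values being predicted or measured.
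\end{proof}

\subsection{Sectionwise recursions}

Consider the tree model in which all offsets and labels are independent and uniform. A message is the channel from the bit on an edge to all observations in a finite subtree, including its offsets and labels.

Use index $0$ for A-edges and index $1$ for B-edges. Put $(d_0,d_1)=(j,k)$ and $(c_0,c_1)=(\one,c)$. For pairs of channels $x=(x_0,x_1)$ and $y=(y_0,y_1)$, define
\begin{equation}\label{eq:maps}
 g(x)_i=c_i\cn x_i^{\cn(k-1)},\qquad
 f(y)=\bigl(y_0^{\vn(j-1)}\vn y_1^{\vn k},\ y_0^{\vn j}\vn y_1^{\vn(k-1)}\bigr).
\end{equation}
For profiles indexed by sections, write
\[
 \bar x_q=\frac1w\sum_{s=0}^{w-1}x_{q-s},\qquad \bar y_p=\frac1w\sum_{s=0}^{w-1}y_{p+s}.
\]

The \emph{HA recursion} describes $\mathcal Z_t$. It is
\[
 y_q^{(r)}=g(\bar x_q^{(r)}),\qquad x_p^{(r+1)}=f(\bar y_p^{(r)}),
\]
with $x_p$ clamped to $(\one,\one)$ in the seed sections and initialized to $(\zero,\zero)$ elsewhere.

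The \emph{MN recursion} describes $\mathcal X_t$. Let $f',g'$ be obtained from \eqref{eq:maps} by exchanging $\vn$ with $\cn$ and replacing $c_0$ by $\zero$. The recursion is
\[
 x_p^{(r)}=f'(\bar y_p^{(r)}),\qquad y_q^{(r+1)}=g'(\bar x_q^{(r)}),
\]
with $y_q$ clamped to $(\one,\one)$ in the seed sections and initialized to $(\zero,c)$ elsewhere.

By Lemma~\ref{lem:dual}, the duals of the MN messages obey the maps \eqref{eq:maps} for the channel $c^\perp$. Their boundary value is useless, and their initial value is the most informative one. Thus MN decoding succeeds exactly when this dual system loses all of its information.

\section{Constituent Potential and Fixed Points}\label{sec:potential}

The potential has the form used in \cite{Yedla,KYMP,KasaiErasure}, with Holevo information as its scalar functional. Put $z(y)=y_0^{\vn j}\vn y_1^{\vn k}$ and
\begin{gather*}
 \pair xy=\sum_id_iI(x_i\cn y_i),\qquad
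 \Gamma(x)=\sum_i\frac{d_i}kI(c_i\cn x_i^{\cn k}),\qquad
 \Phi(y)=\sum_id_iI(y_i)-I(z(y)),\\
 U(x,y)=\pair xy-\Gamma(x)-\Phi(y).
\end{gather*}
Extend the pairing bilinearly to differences. Along a mixture path $x^s=(1-s)x+sx'$ or $y^s=(1-s)y+sy'$, the functionals are polynomials in $s$. Multilinearity and Lemma~\ref{lem:calculus}(a) give
\begin{equation}\label{eq:derivatives}
 \frac d{ds}\Gamma(x^s)=\pair{x'-x}{g(x^s)},\qquad
 \frac d{ds}\Phi(y^s)=\pair{f(y^s)}{y'-y}.
\end{equation}

The output dimension of a message grows with the number of iterations, so we need a convention for limits. Consider any finite expression formed from channels by $\vn$, $\cn$ and mixtures. Its values of $I,D,-\beta$ are bounded and are nondecreasing in every argument. If its arguments run through sequences that are monotone in a common direction, these values converge. By sandwiching, the limits are unchanged when individual sequences are shifted by a bounded number of terms.

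We call such a sequence a \emph{limit channel} and evaluate expressions by these limits. Lemma~\ref{lem:calculus} and the integrated form of \eqref{eq:derivatives} remain valid, since they are closed conditions on such values. The construction can be applied again to monotone sequences of limit channels. A \emph{fixed point} is a pair $(x,y)$ in this extended sense for which replacing $y$ by $g(x)$, or $x$ by $f(y)$, changes no value of $I$, $D$ or $\beta$ in any expression.

A fixed point is \emph{perfect} if $D(x_0)=D(x_1)=1$, \emph{useless} if $D(x_0)=D(x_1)=0$, and \emph{nontrivial} otherwise.

\begin{proposition}[Potential gap at fixed degrees]\label{prop:gap}
For every channel $c$, the potential at a fixed point satisfies
\[
 U\ge
 \begin{cases}
 0&\text{if it is useless},\\
 \frac12-I(c)&\text{if it is perfect},\\
 \frac12-I(c)+0.03&\text{if it is nontrivial}.
 \end{cases}
\]
\end{proposition}
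\begin{proof}
Put $a_{i,h}=I(c_i\cn x_i^{\cn h})$ and $s_i=ka_{i,k-1}-(k-1)a_{i,k}$. Substituting $y=g(x)$ gives
\begin{equation}\label{eq:U}
 U=I(z(y))-\tfrac12s_0-s_1.
\end{equation}
Apply Lemma~\ref{lem:calculus}(b) to $x_i\preceq\one$ and $c_i\cn x_i^{\cn(h+1)}\preceq c_i\cn x_i^{\cn h}$. It shows that $a_{i,h}$ is convex in $h$. The line through its values at $k-1$ and $k$ has intercept $s_i$, and it lies below the sequence at $h=0$ and $h=k/2$. Therefore
\begin{equation}\label{eq:secant}
 s_0\le1,\qquad s_1\le I(c),\qquad s_i\le2a_{i,k/2}.
\end{equation}
These bounds prove the first two cases.

Suppose that the fixed point is nontrivial. Then $\beta(x_0)>0$, since $\beta(x_0)=0$ would force $\beta(y_0)=0$ and then $\beta(x_1)=0$. Put $\theta=D(y_0)=D(x_0)^{k-1}$. By Lemma~\ref{lem:calculus}(c),
\[
 \beta(y_0)^2\le1-\theta^2\le2k(1-D(x_0))\le2k\beta(x_0).
\]
Consequently
\[
 \beta(x_0)\le\beta(y_0)^{j-1}\le2k\,\beta(x_0)\,e^{-(j-3)\theta^2/2},
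\]
and so $\theta^2\le2\ln(2k)/(j-3)<0.0163$. It follows that $D(x_0)^{k/2}\le\sqrt\theta<0.358$. By \eqref{eq:secant} and Lemma~\ref{lem:calculus}(d),
\[
 \tfrac12s_0\le\log1.358<0.442.
\]

Next put $D_*=\max_iD(x_i)>0$. Each $I(y_i)$ is at most $D_*^{k-1}/\ln2$, and $I$ is subadditive under $\vn$. Hence
\[
 \frac{D_*^2}{2\ln2}\le\max_iI(x_i)\le\frac{(j+k)D_*^{k-1}}{\ln2}.
\]
Thus $D_*\ge6144^{-1/2045}>0.9956$. Since $z(y)=x_i\vn y_i$ at a fixed point,
\[
 I(z(y))\ge1-h_2(0.0022)>0.977.
\]
Equation \eqref{eq:U} now gives $U\ge0.535-I(c)$.
\end{proof}

\section{Seeded Convergence}\label{sec:convergence}

The following theorem holds for mixed output states of any finite dimension. The gap affects the coupling width and leaves the degrees unchanged.

\begin{theorem}[Threshold saturation for both constituents]\label{thm:de}
Let $\gamma>0$, $I(c)\ge\frac12+\gamma$, and
\[
 L>w>\frac{j+k}{\min\{\gamma,0.03\}}.
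\]
As $r\to\infty$, both components of every $x_p^{(r)}$ in the HA recursion, and of every $y_q^{(r)}$ in the MN recursion, have $D\to1$.
\end{theorem}
\begin{proof}
Replace the ring by $\mathbb Z$ and clamp exactly the sections with index at most zero. By monotonicity and induction on $r$, the ring messages in sections $1,\ldots,L-w$ dominate the corresponding messages of this system. Indeed, the $w$ ring sections on either side of this interval are clamped to perfect information. It suffices to treat the system on $\mathbb Z$. After dualizing the MN recursion, there are two cases, both governed by \eqref{eq:maps}.

\emph{Case 1 (HA).} Messages increase with $r$ and decrease with the section index. Their limits in $r$ satisfy
\[
 x_p\succeq f(\bar y_p),\qquad y_q=g(\bar x_q),
\]
with equality in the first relation for $p>0$. Far to the left, $x=(\one,\one)$ and $y=g(x)$. The potential there is $U_-=\frac12-I(c)$.

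\emph{Case 2 (dual MN).} The channel is $c^\perp$. Messages decrease with $r$ and increase with the section index. Their limits satisfy
\[
 x_p=f(\bar y_p),\qquad y_q\preceq g(\bar x_q),
\]
with equality in the second relation for $q>0$. Far to the left all messages are useless, and $U_-=0$.

In each case the profile has a monotone limit $(x_*,y_*)$ as the section index tends to $+\infty$. Window averages are sandwiched between bounded shifts of the profile, so this limit is a fixed point. We claim that
\begin{equation}\label{eq:conservation}
 U(x_*,y_*)\le U_-+\frac{j+k}w.
\end{equation}

Let $y^s$ be the mixture path from $\bar y_{p-1}$ to $\bar y_p$. In Case 1 we have $f(y^s)\preceq x_{p-1}$ and $\bar y_p\preceq\bar y_{p-1}$. In Case 2 both orders are reversed. In either case, Lemma~\ref{lem:calculus}(b) and \eqref{eq:derivatives} give
\begin{equation}\label{eq:Phi}
 \Phi(\bar y_p)-\Phi(\bar y_{p-1})\ge\pair{x_{p-1}}{\bar y_p-\bar y_{p-1}}.
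\end{equation}
Similarly, on the path $x^s$ from $\bar x_q$ to $\bar x_{q+1}$, the pair $g(x^s),y_q$ is ordered in the same direction as $\bar x_{q+1},\bar x_q$. Therefore
\begin{equation}\label{eq:Gamma}
 \Gamma(\bar x_{q+1})-\Gamma(\bar x_q)\ge\pair{\bar x_{q+1}-\bar x_q}{y_q}.
\end{equation}

Since $\bar y_p-\bar y_{p-1}=(y_{p+w-1}-y_{p-1})/w$, the upper bound in Lemma~\ref{lem:calculus}(b) yields
\begin{equation}\label{eq:error}
 \sum_p\pair{x_p-x_{p-1}}{\bar y_p-\bar y_{p-1}}
 \le\frac1w\sum_{p,i}d_i\bigl|I(x_{p,i})-I(x_{p-1,i})\bigr|\le\frac{j+k}w.
\end{equation}
All series here converge absolutely, by the same bound and the monotonicity of the profile. Reindexing gives
\[
 \sum_p\pair{x_p}{\bar y_p-\bar y_{p-1}}=\sum_q\pair{\bar x_q}{y_q-y_{q-1}}.
\]
Add \eqref{eq:Phi} and \eqref{eq:Gamma} over all sections and use \eqref{eq:error}. The total change of $\Phi+\Gamma$ from left to right is at least
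\[
 \sum_q\bigl(\pair{\bar x_{q+1}}{y_q}-\pair{\bar x_q}{y_{q-1}}\bigr)-\frac{j+k}w.
\]
The sum telescopes to the total change of the pairing, proving \eqref{eq:conservation}.

In Case 1, Proposition~\ref{prop:gap} shows that every fixed point that is not perfect has $U\ge U_-+\min\{\gamma,0.03\}$. Hence $x_*$ is perfect. Every $x_p$ dominates it.

In Case 2 we have $I(c^\perp)\le\frac12-\gamma$, so every fixed point that is not useless has $U\ge\gamma$. Hence $x_*$ and $y_*$ are useless, and so is every $y_q$. By Lemma~\ref{lem:dual}, the original MN messages have $I\to1$. Lemma~\ref{lem:calculus}(d) then gives $D\to1$.
\end{proof}

\section{Finite-Length Merging and Coherent-Information Rates}\label{sec:finite}

We now pass from DE to an error bound for the entire block. Optimal measurements are used only on trees of constant size. Their error is then reduced by majority votes, as in Gallager's decoder \cite{Gallager}.

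\begin{theorem}[State merging with a small seed]\label{thm:merge}
Fix $m\ge1$ and $\gamma,\delta>0$. For all sufficiently large $n$, there is a random circuit as in Definition~\ref{def:circuit} with at most $\delta mn$ seeds and at most $4096(1+\delta)mn$ CNOT gates. Its law depends only on $m,\gamma,\delta,n$. For every state $\sigma_{QF}$ with $m$ qubits in $Q$ and $H(Q|F)\le-\gamma m$, it merges $\sigma^{\otimes n}$ with error $O(n^{-1/3})$, and Bob uses $O(n\log^{14}n)$ gates. The implied constants depend on $\sigma,\gamma,\delta$.
\end{theorem}
\begin{proof}
\emph{Parameters.} By \eqref{eq:capacity}, $I(c)\ge\frac12+\frac\gamma2$. Choose $w$ from Theorem~\ref{thm:de} for this gap. Choose $L,T$ so large that
\[
 (T+1)L+2Tw\le(1+\delta/2)(T-m)(L-w).
\]
Let $M$ be the least multiple of $2mw$ with $(T-m)[(L-w)M/m-\sqrt M]\ge n$. Then $mn=(1-o(1))(T-m)(L-w)M$.

If there are more than $\sqrt M$ exceptional vertices, abort. Otherwise the usable threads accommodate $n$ copies. The number of seeds is at most
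\[
 (T+1)LM-mn+\tfrac32TwM+T\sqrt M\le\delta mn
\]
for large $n$. Also $TLM\le(1+\delta)mn$, which gives the gate count.

\emph{Comparison with the tree model.} A ball of radius $\lceil\sqrt{\log M}\rceil$ involves at most $S=M^{o(1)}$ sockets. Explore it one socket at a time. Offsets and labels are sampled without replacement from populations of size $\Theta(M)$. Each prescribed value thus has conditional probability at most $1+O(S/M)$ times its probability in the tree model. Each step closes a cycle with probability $O(S/M)$.

It follows that a given labelled tree occurs with at most twice its tree-model probability when $M$ is large. It also follows that the expected number of exceptional vertices is $M^{o(1)}$. By Markov's inequality, the probability of aborting is $O(M^{-1/3})$.

\emph{Predictors on the tree.} By Theorem~\ref{thm:de}, there is a constant depth $r_0$ at which the best measurement predicts each variable with average error at most $\varepsilon_0=1/(24k^2)$. This holds for both constituents, both edge kinds and all sections. There are finitely many labelled trees of depth $r_0$, and each measurement is a fixed finite-dimensional circuit. Call these the predictors of order zero.

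Define a predictor of order $h+1$ as follows. In a seed section, read the bit. Elsewhere, select by a fixed rule three exact parity constraints below the root variable. These are A-checks for HA and hidden vertices for MN. For each constraint, apply predictors of order $h$ to its other variables and solve for the root. Output the majority of the three answers.

A branch is wrong only if one of its fewer than $2k$ child predictions is wrong. The child subtrees involve disjoint systems and independent bits, offsets and labels. The three branch errors are therefore independent given the root section. The largest average error $\varepsilon_h$ at order $h$ satisfies
\[
 \varepsilon_{h+1}\le3(2k\varepsilon_h)^2,\qquad\text{and hence}\qquad 12k^2\varepsilon_h\le2^{-2^h}.
\]
Take $h=\lceil\log(4\log n)\rceil$. The error is at most $n^{-4}$. The predictor has a reversible circuit of size
\[
 O\bigl((3(j+k))^h\bigr)=O(\log^{14}n),
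\]
because $3(j+k)<2^{14}$. The random bits and channel simulations of Proposition~\ref{prop:problems} are implemented unitarily inside this circuit.

\emph{Block error.} The predictor reads a ball of radius $O(\log\log n)$. For large $n$, this ball is a tree at every nonexceptional vertex. Its error, multiplied by the indicator that the vertex is nonexceptional, therefore has mean at most $2n^{-4}$ over the graph.

Every hidden qubit or slot copied in the ideal schedule lies at a nonexceptional vertex. Use the HA predictor for each hidden qubit and the MN predictor for each $X$-copy. Once the hidden qubits of a block have been copied, \eqref{eq:Z} predicts the required $Z$-values of slots without error.

Bob imitates all these copies by Lemma~\ref{lem:imitate}. Each imitation is compared with its ideal counterpart on the ideal state reached so far. All operations are isometries, so the norm errors add. There are $O(n)$ copies, and the mean total error is $O(n\sqrt{n^{-4}})=O(1/n)$. Adding the probability of aborting completes the proof.
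\end{proof}

To obtain entanglement, Alice includes halves of her own Bell pairs among the qubits to be merged. The B-checks carrying them play the role of the additional row block in the nested codes of \cite{KasaiGV,KasaiErasure}. The rate is set by the number of these pairs, so the degrees need not change.

\begin{theorem}[Distillation at fixed depth]\label{thm:main}
Fix an integer $a\ge1$ and $R,\gamma>0$ with $R+\gamma\le a$. For all sufficiently large $n$, there is a one-way protocol, using no initial ebits, with the following properties.
\begin{enumerate}
\item Alice applies a random Clifford circuit to her $an$ input qubits and to ancillas in state $\ket0$, and then measures single qubits. The circuit has depth at most $5200$ and at most $9000\,an$ two-qubit gates. Its law depends only on $a,R,\gamma,n$.
\item For every finite-dimensional state $\rho_{QF}$ with $a$ qubits in $Q$ and $I_c(\rho)\ge R+\gamma$, Bob has a circuit of $O(n\log^{14}n)$ gates with which the protocol distills $\lfloor Rn\rfloor$ ebits from $\rho^{\otimes n}$. The error tends to zero as $n\to\infty$. Bob's circuit and its implied constant depend on $\rho,R,\gamma$.
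\end{enumerate}
\end{theorem}
\begin{proof}
Choose positive integers with $R+\gamma/3<m_2/m_1<R+2\gamma/3$. Let $\sigma$ consist of $m_1$ copies of $\rho$ and $m_2$ maximally mixed qubits on Alice's side. She prepares the latter as halves of local Bell pairs and retains their partners. Then $\sigma$ has $m=am_1+m_2\le2am_1$ qubits on her side, and its conditional entropy is
\[
 m_2-m_1I_c(\rho)\le-\frac{\gamma m_1}3\le-\frac{\gamma m}{6a}.
\]
The retained partners belong to the purifying system. Merging one copy of $\sigma$ thus produces $m_2$ ebits.

Apply Theorem~\ref{thm:merge} with $\delta=\min\{R,\gamma\}/(12a)\le1/24$. Put $n_i=\lfloor2^{-i}n/m_1\rfloor$, and let $i_*$ be the largest index with $n_{i_*}\ge\sqrt{\log n}$. Stage $i$ merges $n_i$ copies of $\sigma$. Bob processes the stages in the order $i_*,\ldots,1$. Since $n_i\le3n_{i+1}$ and $\delta m\le m_2/3$, the output of stage $i+1$ supplies the seeds of stage $i$.

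At least $n_0=m_1n_{i_*}=\Theta(\sqrt{\log n})$ copies of $\rho$ remain for the first seed. On these copies we use the standard decoupling protocol \cite{HOW,DBWR,SDTR}. Alice applies a uniformly random Clifford unitary and measures all but $\lfloor Rn_0\rfloor$ qubits. For $R<I_c(\rho)$, Bob has a recovery that gives this many ebits with error tending to zero. This number exceeds $\delta mn_{i_*}$. Alice needs $O(n_0^2)=O(\log n)$ gates here, and a direct implementation of Bob's recovery needs $2^{O(n_0)}=n^{o(1)}$ gates.

Errors from imperfect seeds add, by contractivity of trace distance. The total error is $o(1)+\sum_iO(n_i^{-1/3})=o(1)$. The net number of ebits is at least
\[
 (m_2-\delta m)\sum_{i=1}^{i_*}n_i\ge(R+\gamma/6)(n-o(n))\ge Rn.
\]
Including the preparation of Bell pairs, Alice uses at most
\[
 4096\cdot\tfrac{25}{24}\cdot2an+an+O(\log n)<9000\,an
\]
two-qubit gates. Bob's costs sum to $O(n\log^{14}n)$.

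It remains to bound Alice's depth. A retained Bell partner is not touched by the stage that turns it into an ebit. Hence, after the Bell pairs have been prepared, the stages act on disjoint sets of her qubits and run in parallel. Each has at most $5120$ CNOT layers.

The initial random Clifford unitary is parallelized by gate teleportation \cite{GC}. Every gate is applied to halves of fresh Bell pairs, and consecutive gates are joined by Bell measurements. This takes $O(\log n)$ gates and fewer than ten layers. Bob computes the resulting Pauli frame, corrects the reported outcomes, and compensates on his ebit halves. The total depth is below $5200$.
\end{proof}

A sender's system of any finite dimension can be embedded in qubits without changing $I_c$, so the theorem covers all finite-dimensional states. For a channel $\mathcal N$ and an input state $\omega$, let $I_c(\omega,\mathcal N)$ be the coherent information of the state obtained by sending one half of a purification of $\omega$ through $\mathcal N$.

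\begin{corollary}[Channel coding]\label{cor:channel}
In each of the following settings, $n$ uses of a finite-dimensional memoryless channel $\mathcal N$ transmit $\lfloor Rn\rfloor$ qubits with entanglement fidelity tending to one. The decoder has $O(n\log^{14}n)$ gates, with a constant depending on $\mathcal N$ and $R$.
\begin{enumerate}
\item[(a)] The input is one qubit, $0<R<\max_\omega I_c(\omega,\mathcal N)$, and forward classical communication is allowed. The sender uses at most $10^4n$ two-qubit gates.
\item[(b)] The input consists of $a$ qubits, $0<R<I_c(\pi,\mathcal N)$ for the maximally mixed state $\pi$, and there is no assistance. The code is a stabilizer code. Its encoder uses at most $10^4an$ two-qubit gates, single-qubit measurements, and one layer of Pauli corrections. The corrections are an affine function of the outcomes, whose classical evaluation is not included in the gate count.
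\end{enumerate}
\end{corollary}
\begin{proof}
For (a), prepare a purification of $\omega$ with one two-qubit gate for each channel use. Send one half, apply Theorem~\ref{thm:main}, and teleport the message.

For (b), use Bell pairs as the purifications. Alice may run her distillation circuit before using the channel, since these operations act on different systems. She also measures all surplus qubits. Given the circuit and the outcomes $\mu$, her $\lfloor Rn\rfloor$ retained qubits and the channel inputs are in a pure stabilizer state $\phi_\mu$. For a fixed circuit, the possible states $\phi_\mu$ differ by Pauli operators that depend affinely on $\mu$.

Fix a circuit and an outcome $\mu_0$ whose conditional error is at most the average, and give Bob the corresponding decoder. For large $n$, the retained marginal of $\phi_{\mu_0}$ has trace distance less than $1/2$ from the maximally mixed state. A stabilizer marginal is proportional to a projector whose rank is a power of two. This marginal is therefore exactly maximally mixed. Thus $\phi_{\mu_0}$ is the Choi state of a stabilizer encoder, and the entanglement fidelity of the code tends to one.

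To encode, Alice prepares $\phi_\mu$ and measures the message together with the retained qubits in the Bell basis. She then applies the Pauli correction that accounts for these outcomes and for the difference between $\mu$ and $\mu_0$. The correction can be applied to the channel inputs alone, because they are maximally entangled with the retained qubits. Preparing the channel inputs and making the Bell measurements adds at most $2an$ two-qubit gates.
\end{proof}

For degradable channels, the bound in (a) is the quantum capacity \cite{DS}. This includes amplitude damping with damping probability below $1/2$ \cite{GF}. For Pauli channels, the bound in (b) is the hashing bound. For erasure probability $\epsilon$, it is $1-2\epsilon$, the rate considered in \cite{KasaiErasure}.

\section{Conclusion and Future Work}

A single MN/HA degree pair attains every rate below the coherent information of every finite-dimensional state. Closing the gap requires a wider coupling window and a longer block. The bounds on the sender's depth and gates per qubit stay the same. The proof combines a dimension-independent potential gap, a shift inequality derived from strong subadditivity, and a staggered schedule that equalizes the two constituents. The seed is generated within the protocol, and the error bound concerns the whole output block.

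The result has several limitations. The degrees were chosen to keep the proof short, and we make no claim for small triples such as $(4,8,12)$. Bob's constant depends on the gap and can be very large, since it includes optimal measurements on trees of depth $r_0$. The error bound in Theorem~\ref{thm:main} decays slowly, because it is dominated by the smallest stage. The stabilizer codes in Corollary~\ref{cor:channel} need not have low-weight generators, and the circuits are not claimed to be fault tolerant.

Two questions remain. The first is whether the receiver's cost per qubit can also be made independent of the gap. The second is whether an input that is not maximally mixed can be used without classical communication while the sender's cost stays bounded.

\begin{thebibliography}{99}
\small
\bibitem{CS} A. R. Calderbank and P. W. Shor, ``Good quantum error-correcting codes exist,'' \emph{Phys. Rev. A}, vol. 54, 1996.
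\bibitem{Steane} A. M. Steane, ``Multiple-particle interference and quantum error correction,'' \emph{Proc. R. Soc. A}, vol. 452, 1996.
\bibitem{DW} I. Devetak and A. Winter, ``Distillation of secret key and entanglement from quantum states,'' \emph{Proc. R. Soc. A}, vol. 461, 2005.
\bibitem{Devetak} I. Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{RB} J. M. Renes and J.-C. Boileau, ``Physical underpinnings of privacy,'' \emph{Phys. Rev. A}, vol. 78, 2008.
\bibitem{MN} D. J. C. MacKay, ``Good error-correcting codes based on very sparse matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{HA} C.-H. Hsu and A. Anastasopoulos, ``Capacity-achieving codes with bounded graphical complexity and maximum likelihood decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{KRU} S. Kudekar, T. Richardson, and R. Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
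\bibitem{KS} K. Kasai and K. Sakaniwa, ``Spatially-coupled MacKay--Neal codes and Hsu--Anastasopoulos codes,'' arXiv:1102.4612, 2011.
\bibitem{Yedla} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, ``A simple proof of threshold saturation for coupled vector recursions,'' in \emph{Proc. IEEE ITW}, 2012.
\bibitem{KYMP} S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, ``Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{KasaiBMS} K. Kasai, ``Spatially coupled MacKay--Neal codes achieve capacity on BMS channels at fixed degrees,'' arXiv:2609.15526, 2026.
\bibitem{KasaiGV} K. Kasai, ``Finite-degree quantum LDPC codes reaching the Gilbert--Varshamov bound,'' arXiv:2603.24588, 2026.
\bibitem{KasaiErasure} K. Kasai, ``Spatially coupled MacKay--Neal/Hsu--Anastasopoulos CSS codes achieve the quantum-erasure hashing bound by seeded BP decoding,'' arXiv:2606.32001, 2026.
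\bibitem{MAP} G. Mercanoglu, A. Anastasopoulos, and S. S. Pradhan, ``Achievability of CSS codes performance limits over Pauli channels under separate ML decoding with bounded graphical complexity,'' arXiv:2611.02339, 2026.
\bibitem{BF} W. Brown and O. Fawzi, ``Decoupling with random quantum circuits,'' \emph{Commun. Math. Phys.}, vol. 340, 2015.
\bibitem{WR} M. M. Wilde and J. M. Renes, ``Quantum polar codes for arbitrary channels,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{RDR} J. M. Renes, F. Dupuis, and R. Renner, ``Efficient polar coding of quantum information,'' \emph{Phys. Rev. Lett.}, vol. 109, 2012.
\bibitem{MPPR} A. Mandal, C. Piveteau, H. D. Pfister, and J. M. Renes, ``Efficient capacity-achieving entanglement generation with application to pure-loss Bosonic channels,'' arXiv:2610.03674, 2026.
\bibitem{WLZH} A. Wills, T.-C. Lin, R. Y. Zhang, and M.-H. Hsieh, ``Linear-time encodable and decodable quantum error-correcting codes,'' arXiv:2603.04543, 2026.
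\bibitem{Renes} J. M. Renes, ``Duality of channels and codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{JNZ} S. P. Jordan, Q. T. Nguyen, and L. Zhou, ``Regev's reduction reaches reconstruction,'' arXiv:2611.10283, 2026.
\bibitem{BR} J.-C. Boileau and J. M. Renes, ``Optimal state merging without decoupling,'' in \emph{Proc. TQC}, 2009.
\bibitem{HOW} M. Horodecki, J. Oppenheim, and A. Winter, ``Quantum state merging and negative information,'' \emph{Commun. Math. Phys.}, vol. 269, 2007.
\bibitem{Foschini} G. J. Foschini, ``Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas,'' \emph{Bell Labs Tech. J.}, vol. 1, 1996.
\bibitem{HU} S. H. Hassani and R. Urbanke, ``Universal polar codes,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{BDH} T. Brun, I. Devetak, and M.-H. Hsieh, ``Correcting quantum errors with entanglement,'' \emph{Science}, vol. 314, 2006.
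\bibitem{FvdG} C. A. Fuchs and J. van de Graaf, ``Cryptographic distinguishability measures for quantum-mechanical states,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{Gallager} R. G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{DBWR} F. Dupuis, M. Berta, J. Wullschleger, and R. Renner, ``One-shot decoupling,'' \emph{Commun. Math. Phys.}, vol. 328, 2014.
\bibitem{SDTR} O. Szehr, F. Dupuis, M. Tomamichel, and R. Renner, ``Decoupling with unitary approximate two-designs,'' \emph{New J. Phys.}, vol. 15, 2013.
\bibitem{GC} D. Gottesman and I. L. Chuang, ``Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations,'' \emph{Nature}, vol. 402, 1999.
\bibitem{DS} I. Devetak and P. W. Shor, ``The capacity of a quantum channel for simultaneous transmission of classical and quantum information,'' \emph{Commun. Math. Phys.}, vol. 256, 2005.
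\bibitem{GF} V. Giovannetti and R. Fazio, ``Information-capacity description of spin-chain correlations,'' \emph{Phys. Rev. A}, vol. 71, 2005.
\end{thebibliography}
\end{document}
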